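\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\size}{\mathrm{size}}

\title{Robust Averaging of Gaussian Measures without Condition Numbers:\\ An Approximation Scheme that is Nearly Optimal under Randomized ETH}
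\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Wasserstein averages of Gaussian measures, such as the geometric median, are usually computed by fixed-point iterations. The objective is nonconvex, so local convergence of such an iteration does not show that the average has been found. We give a randomized fixed-point method that reaches the global minimum up to a factor $1+\eps$ in time $2^{O(1/\eps)}$ times a polynomial in the input size. It works in every dimension and for arbitrary covariance matrices, singular ones included. If the condition number of the data is at most $\kappa$, the exponential factor is also bounded by $(2/\eps)^{O(\sqrt\kappa)}$. Assuming the randomized exponential time hypothesis (ETH), we prove that the exponents $1/\eps$ and $\sqrt\kappa$ are both optimal up to polylogarithmic factors. The results hold for a class of convex subquadratic losses that contains the median, the smoothed median, the Huber loss and the $p$-means with rational $1\le p<2$.
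\end{abstract}

\section{Introduction}
Averaging probability distributions is a basic statistical task, and fixed-point iterations are the standard tool for it. Let $A_1,\dots,A_n$ be positive semidefinite $d\times d$ matrices. We identify a covariance matrix with the corresponding centered Gaussian and write $W$ for the $2$-Wasserstein distance. Given weights $\alpha_i>0$ with sum one and an increasing loss $\varrho$, an average is a minimizer of
\begin{equation}\label{eq:M}
M(\Sigma):=\sum_{i=1}^n\alpha_i\,\varrho\big(W(\Sigma,A_i)\big),\qquad M_*:=\min_{\Sigma\succeq0}M(\Sigma).
\end{equation}
By Gelbrich's inequality \cite{gelbrich}, $M_*$ is also the minimum over all probability measures with finite second moment.

For $\varrho(r)=r^2$ one obtains the barycenter \cite{agueh}. This is a convex problem in $\Sigma$. It is solved by the fixed-point iteration of \cite{alvarez}, and global linear rates are known for that iteration and its variants \cite{chewi,acgs,afham}. However, a single outlier can move the barycenter arbitrarily far. Robust averages use a loss of slower growth, the main example being the geometric median, $\varrho(r)=r$. In Euclidean space the median is again a convex problem, solvable in nearly linear time \cite{cohen}. For Gaussians its objective is convex neither along straight lines nor along geodesics.

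Aksenov, Eigel and Oster \cite{aeo} accelerate fixed-point iterations on Gaussians by Anderson mixing, and their largest speed-ups occur for the smoothed median. Their theory is local and assumes that the operator contracts near a fixed point. It therefore leaves open whether the fixed point reached is the median, and what it costs to guarantee this. The same question was left open by Altschuler, Chewi, Gerber and Stromme \cite[Section~5.2]{acgs}, who withdrew a global guarantee for smoothed gradient descent and replaced it by approximate stationarity. Majorization schemes for Wasserstein medians are studied in \cite{you,bonnet}; the latter work proves that cluster points are critical. For barycenters of discrete measures, hardness and an approximation scheme are known \cite{altschulerboix,wangxie}, but those results concern a different objective and different inputs.

\textbf{Contributions:}
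We determine the cost of a global guarantee, up to logarithmic factors in the exponent and subject to a standard hypothesis. Let $\kappa\in[1,\infty]$ satisfy $A_i\preceq\kappa A_j$ for all $i,j$, where $\kappa=\infty$ is always allowed. If all eigenvalues of the data lie in $[a,b]$, one can take $\kappa=b/a$.

\begin{theorem}[Cost of robust averaging (informal statement)]
Let $\varrho$ be a robust loss in the sense of Definition~\ref{def:loss}, for example $\varrho(r)=r$.
\begin{enumerate}
\item For arbitrary data and $0<\eps\le1$, a randomized method finds $\Sigma$ with $M(\Sigma)\le(1+\eps)M_*$ by solving $n\,2^{O(1/\eps)}$ convex, constrained barycenter problems. The number of problems is also at most $n\,(2/\eps)^{O(\sqrt\kappa)}$.
\item Under randomized ETH, no algorithm achieves this in time $2^{\eps^{-a}}\poly(\size)$ with $a<1$, or in time $(2/\eps)^{\kappa^{a}}\poly(\size)$ with $a<1/2$.
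\end{enumerate}
\end{theorem}

The precise statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}. The first says that neither dimension nor conditioning obstructs a global guarantee at fixed accuracy. The second applies to every algorithm, and so to every globalization of Anderson mixing.

The method replaces the weights of the classical reweighting iteration by random ones. We show that an iterate with relative error of order $\eta$ halves its error with probability at least $e^{-O(1/\eta)}$. For the lower bound we encode a Max-Cut instance with $N$ half-edges into an averaging problem whose accuracy and conditioning parameters, $1/\eps$ and $\sqrt\kappa$, are both nearly linear in $N$.

\textbf{Limitations:}
The constants in the algorithm are large, and we make no claim about its practical performance. The nearly tight lower bound uses dimensions that are superpolynomial in $1/\eps$, so a smaller exponent may be possible when $d$ is polynomial in $1/\eps$. For $\eps\ll\kappa^{-1/2}$, the upper and lower exponents differ by an additional factor $\log(1/(\eps\sqrt\kappa))$. Nonconvex losses are not covered.

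\textbf{Outline:}
Section~\ref{sec:reweighting} recalls the reweighting iteration, and Section~\ref{sec:BW} collects the geometric facts. Section~\ref{sec:alg} presents the method and Section~\ref{sec:lower} the lower bounds. The longer proofs are in the appendix.

\section{Robust losses and the reweighting iteration}\label{sec:reweighting}
\begin{definition}\label{def:loss}
A \emph{robust loss} is a convex, strictly increasing function $\varrho:[0,\infty)\to[0,\infty)$ with $\varrho(0)=0$, of class $C^1$ on $(0,\infty)$, such that
\begin{enumerate}
\item[(i)] the weight function $\psi(r):=\varrho'(r)/(2r)$ is nonincreasing;
\item[(ii)] $\varrho$ is $C^2$ near some $r_\varrho>0$ with $\psi'(r_\varrho)<0$;
\item[(iii)] $\varrho$ and $\varrho'$ can be evaluated to a given number of bits in polynomial time.
\end{enumerate}
\end{definition}
Examples, with fixed rational parameters, are $r^p$ for $1\le p<2$, the Huber loss, and $\sqrt{r^2+s^2}-s$. The last is the smoothed median of \cite{acgs,aeo} up to an additive constant. Condition (ii) excludes the barycenter and is used only for the lower bounds.

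Since $\psi$ is nonincreasing and $r\psi(r)$ is nondecreasing, for $0<a\le b$ we have
\begin{equation}\label{eq:psi}
\psi(b)\le\psi(a)\le\tfrac ba\,\psi(b),\qquad a^2\psi(a)\le\varrho(a)\le2a^2\psi(a).
\end{equation}
Moreover, for all $a\ge0$ and $b>0$,
\begin{equation}\label{eq:D}
\cD(a,b):=\psi(b)(a^2-b^2)-\varrho(a)+\varrho(b)=\int_b^a2s\,\big(\psi(b)-\psi(s)\big)\,ds\ \ge0 .
\end{equation}
The reweighting iteration goes back to Weiszfeld \cite{weiszfeld}; see \cite{you} for the Wasserstein setting. It maps $\Sigma$ to a barycenter of the data with weights $\alpha_i\psi(W(\Sigma,A_i))$. By \eqref{eq:D}, this does not increase $M$. We use the same majorization, but centered at a global minimizer instead of the current iterate.

\begin{lemma}\label{lem:gap}
Let $\Sigma_*$ minimize $M$ and assume that all $d_i:=W(\Sigma_*,A_i)$ are positive. Set $B(\Sigma):=\sum_i\alpha_i\psi(d_i)W^2(\Sigma,A_i)$. Then
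\begin{equation}\label{eq:gap}
B(\Sigma)-B(\Sigma_*)=\big(M(\Sigma)-M_*\big)+\sum_i\alpha_i\,\cD\big(W(\Sigma,A_i),d_i\big).
\end{equation}
Furthermore, if $b\in[\delta/4,\delta]$ and $\tilde a$ is the point of this interval nearest to $a$, then
\begin{equation}\label{eq:Dlower}
\cD(a,b)\ge\frac{\delta^2\big(\psi(\tilde a)-\psi(b)\big)^2}{64\,\psi(\delta)} .
\end{equation}
\end{lemma}
Both terms on the right of \eqref{eq:gap} are nonnegative. Hence $\Sigma_*$ minimizes the barycenter functional $B$. The weights of $B$ are unknown, but a near-minimizer of $B$ is nearly optimal for $M$, and by \eqref{eq:Dlower} it also provides good estimates of those weights.

\section{Gaussian measures with the Bures--Wasserstein distance}\label{sec:BW}
\subsection{Geometric notions}
We use the following facts from \cite{bjl}. For any factorizations $\Sigma=XX^\top$ and $A=YY^\top$,
\begin{equation}\label{eq:W}
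W^2(\Sigma,A)=\Tr\Sigma+\Tr A-2\|Y^\top X\|_*
=\min\Big\{\Tr(\Sigma+A-2C):\begin{pmatrix}\Sigma&C\\C^\top&A\end{pmatrix}\succeq0\Big\},
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm. In particular, $W^2$ is convex in each argument. For square factors, $W(\Sigma,A)\le\|X-Y\|_F$, and given one factor, the other can be chosen to give equality. If $\Sigma\succ0$, equality holds for $Y=TX$, where
\[
T=\Sigma^{-1/2}\big(\Sigma^{1/2}A\Sigma^{1/2}\big)^{1/2}\Sigma^{-1/2}
\]
is the optimal transport matrix.

\subsection{Properties below a given covariance}
The next lemma takes the place of eigenvalue bounds. It uses only the semidefinite order.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(a)] If $0\preceq\Sigma_0,\Sigma_1\preceq c^2A$ and $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$ with $t\in[0,1]$, then
\[
W^2(\Sigma_t,A)\le(1-t)W^2(\Sigma_0,A)+tW^2(\Sigma_1,A)-\frac{t(1-t)}{c}\,W^2(\Sigma_0,\Sigma_1).
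\]
\item[(b)] If $w_i\ge0$ and $\sum_iw_i=1$, every minimizer $\Sigma$ of $\sum_iw_iW^2(\cdot,A_i)$ satisfies $\Sigma\preceq\sum_iw_iA_i$.
\end{enumerate}
\end{lemma}
Part (a) rests on the computation behind the variance inequality of \cite{chewi}, and part (b) is known \cite{bjl}. We include proofs that cover singular matrices. Together they show that the squared distance to an arithmetic mean of the data is strongly convex on a set containing the solution, with an absolute constant. It will serve as our regularizer.

\section{Randomized reweighting on Bures--Wasserstein space}\label{sec:alg}
\subsection{The method}
A run starts from a \emph{guess} $(j,r)$, consisting of an index and a radius $r>0$. Define
\begin{gather*}
\delta_i:=r+W(A_i,A_j),\qquad u_i:=\alpha_i\psi(\delta_i),\qquad H:=\sum_iu_i,\qquad Z:=\sum_iu_i\delta_i^2,\\
\bar A:=\frac1H\sum_iu_iA_i,\qquad \cK:=\{\Sigma:\ 0\preceq\Sigma\preceq9\bar A,\ W(\Sigma,A_j)\le r\}.
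\end{gather*}
The set $\cK$ is convex and compact; guesses for which it is empty are discarded. For $s\in[\delta_i/4,\delta_i]$ put
\[
\pi_i(s):=\frac14\Big(\frac{\psi(s)}{\psi(\delta_i)}-\frac12\Big)\in\Big[\frac18,\frac78\Big].
\]

\begin{algorithm}[ht]
\caption{Randomized reweighting, one run}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A guess $(j,r)$, an accuracy $\eps\in(0,1]$ and a bound $\kappa\in[1,\infty]$.
\STATE $\Sigma_0=A_j$ and $t_*=\lceil\log_2(64/\eps)\rceil$.
\FOR{$t=0,\dots,t_*-1$}
\STATE $\lambda_t=2^{-t-1}$ and $m_t=\big\lceil384/\big(\lambda_t(\lambda_t+\kappa^{-1/2})\big)\big\rceil$.
\STATE Let $\tilde d_i$ be the point of $[\delta_i/4,\delta_i]$ nearest to $W(\Sigma_t,A_i)$.
\STATE Draw $m_t$ independent pairs $(i_q,b_q)$. Here $i_q=i$ with probability $u_i\delta_i^2/Z$, and given this, $b_q\in\{0,1\}$ has mean $\pi_i(\tilde d_i)$.
\STATE Let $\Sigma_{t+1}$ minimize over $\cK$ the function
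\begin{equation}\label{eq:sub}
\frac12\sum_iu_iW^2(\Sigma,A_i)+\lambda_tH\,W^2(\Sigma,\bar A)+\frac1{m_t}\sum_{q=1}^{m_t}\frac{4Zb_q}{\delta_{i_q}^2}\,W^2(\Sigma,A_{i_q}).
\end{equation}
\ENDFOR
\RETURN $\Sigma_{t_*}$.
\end{algorithmic}
\end{algorithm}

Problem \eqref{eq:sub} is a barycenter problem for the $n+1$ matrices $A_1,\dots,A_n,\bar A$, restricted to $\cK$. By \eqref{eq:W} it is a semidefinite program.

\subsection{Convergence}
Fix a minimizer $\Sigma_*$ of $M$, which exists because $M$ is continuous and coercive, and let $d_i=W(\Sigma_*,A_i)$. Call a guess \emph{good} if
\[
d_j=\min_id_i>0\qquad\text{and}\qquad\tfrac32d_j\le r\le2d_j .
\]
For a good guess we measure the error by $e(\Sigma):=(B(\Sigma)-B(\Sigma_*))/Z\ge0$.

\begin{proposition}\label{prop:step}
There is an absolute constant $C$ such that the following holds for every good guess. If $e(\Sigma_t)\le4\cdot2^{-t}$, then, conditionally on $\Sigma_t$,
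\[
\mathbb P\big(e(\Sigma_{t+1})\le4\cdot2^{-t-1}\big)\ge\exp\big(-C\min\{2^t,\sqrt\kappa\}\big).
\]
\end{proposition}
For $\kappa=\infty$ the argument is as follows. If the pairs were drawn with the unknown probabilities $\pi_i(d_i)$, then $O(\eta^{-2})$ of them would give error $\eta/2$. We prove this with the stability method of \cite{bousquet,shalev}. By Lemma~\ref{lem:gap}, an iterate with error $\eta$ determines the ideal law up to relative entropy $O(\eta)$ per pair. The whole sample thus costs relative entropy $O(1/\eta)$. Repeating a run until a small sample is favorable is a familiar device in Euclidean clustering \cite{kss}. Here the successive refinement of the sampling law reduces the exponent from $1/\eps^2$ to $1/\eps$.

\subsection{Complexity analysis}
Write $\size$ for the bit length of a rational input, and define
\[
\cE(\eps,\kappa):=\sqrt\kappa\,\log\Big(1+\frac1{\eps\sqrt\kappa}\Big)\le\min\Big\{\frac1\eps,\ \sqrt\kappa\log\frac2\eps\Big\},\qquad\cE(\eps,\infty):=\frac1\eps .
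\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $\varrho$ be a robust loss, let $A_1,\dots,A_n\succeq0$ be given with a bound $\kappa\in[1,\infty]$, and let $\eps\in(0,1]$. Repeated runs of Algorithm~\ref{alg:main} produce, with probability at least $2/3$, a matrix $\Sigma$ with
\[
M(\Sigma)\le(1+\eps)M_* ,
\]
and solve at most $n\,e^{C\cE(\eps,\kappa)}$ problems of the form \eqref{eq:sub}. For rational data the running time on a Turing machine is $e^{O(\cE(\eps,\kappa))}\poly(\size)$.
\end{theorem}

\begin{remark}
The case $\kappa=\infty$ also covers Gaussians with means $m_i$; compare \cite[Appendix~E.2]{acgs}. Translate the means so that their coordinates are nonnegative and use the inputs $\operatorname{diag}(m_i)^2\oplus A_i$ in dimension $2d$. This map is an isometry. Averaging any candidate over sign changes of the first $d$ coordinates brings it into the same form and, by convexity of $W^2$, increases none of its distances to the data.
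\end{remark}

\section{Lower bounds}\label{sec:lower}
\subsection{Statement}
Randomized ETH asserts that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT with $m$ clauses in time $O(2^{c_0m})$. By the sparsification lemma, counting clauses is equivalent to counting variables \cite{ipz}.

\begin{theorem}\label{thm:lower}
Fix a robust loss. Consider the following problem. The input consists of an integer $K\ge2$, rational weights, and rational positive definite matrices whose eigenvalues lie in a common interval $[a,b]$ with $b/a\le K^2$. The task is to find $\Sigma$ with $M(\Sigma)\le(1+1/K)M_*$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c$ such that, under randomized ETH, no randomized algorithm solves the problem with probability $2/3$ in time $2^{K/\log^cK}\poly(\size)$.
\item[(b)] The problem is NP-hard even when $K$ is bounded by a polynomial in $\size$.
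\end{enumerate}
\end{theorem}
Theorem~\ref{thm:upper} solves this problem in time $2^{O(K)}\poly(\size)$. Since $1/\eps=K$ and $\sqrt\kappa\le K$, part (a) shows that both exponents are nearly optimal.

Let $\mathcal G$ be a loopless multigraph on a vertex set $\cV$, with $N/2$ edges, no isolated vertices and degrees at most $\Delta$. For $x\in[-1,1]^{\cV}$ let $\cut(x)$ be the average of $(x_v-x_{v'})^2/4$ over the edges $\{v,v'\}$. By convexity, its maximum $\mc(\mathcal G)$ is attained at a sign vector. In the next proposition and its proof, constants depend only on $\varrho$ and $\Delta$, and $o(1)$ refers to $L\to\infty$, uniformly in $h$ and $\mathcal G$. We leave the weights unnormalized, which does not affect relative errors.

\begin{proposition}\label{prop:reduction}
Suppose $N=L2^h$ with integers $1\le h\le L$ and $L$ sufficiently large. Section~\ref{sec:construction} defines an instance with $n=O(hN)$ and $d\le2N\,2^{N/L}$, whose eigenvalues lie in an interval of ratio $O(L^{22}N^2)$, and numbers $M_0=O(L^4)$ and $\gamma=\Theta(L^{-13/2}/N)$, such that
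\[
M_*=M_0-\gamma\big(\mc(\mathcal G)+o(1)\big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the quasi-linear PCP theorem \cite{dinur}, followed by the linear-size reductions to bounded-degree Max-Cut \cite{py,ak}. They provide constants $\Delta,c_1,g>0$ and a polynomial-time reduction with the following property. A 3-CNF formula with $m$ clauses is mapped to a multigraph with degrees at most $\Delta$ and $O(m\log^{c_1}m)$ edges, together with a threshold $\vartheta$. If the formula is satisfiable then $\mc\ge\vartheta$, and otherwise $\mc\le\vartheta-g$. After taking disjoint copies and adding isolated edges, we may assume that $N\ge m$ is a power of two. This changes $\vartheta$ and at most halves $g$.

Apply Proposition~\ref{prop:reduction} and put $K=L^{12}N$. The instance is given by explicit formulas. Rounding its entries and weights to $\poly(N)$ bits changes $M_*$ by $o(\gamma)$ and keeps the eigenvalue ratio below $K^2$. The rounded instance is computed in time $2^{O(N/L)}\poly(N)$. Since $M_0/K=o(\gamma)$, the value of $M$ at a $(1+1/K)$-approximate minimizer determines $\mc(\mathcal G)$ up to $o(1)$. This decides satisfiability.

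For (b) take $h=1$ and $L=N/2$, so that the reduction is polynomial. For (a) let $L$ be a power of two of order $\log^{c_1+2}N$. Then $h\le L$ and $N/L=o(m)$, so the instance has size $2^{o(m)}$. Also $K=O(m\log^{c_2}m)$ with an absolute constant $c_2$. With $c=c_2+1$, an algorithm as in (a) would decide 3-SAT in time $2^{o(m)}$.
\end{proof}

\subsection{Construction of the instance}\label{sec:construction}
The instance has two kinds of inputs. \emph{Far} inputs act as a quadratic penalty that forces $\Sigma$ to encode a point of the cube $[-1,1]^{\cV}$. \emph{Near} inputs lie where the loss is subquadratic and reward large cuts. The difficulty is to keep the cost of the far inputs within a factor of about $N$ of this reward. We therefore store many variables in one block using anticommuting matrices, a device also used in hardness proofs for the trace norm \cite{brs}. Such a block confines its variables only to a Euclidean ball. We pass from balls to the cube through a binary tree of blocks with geometrically decreasing variances. The notation below is independent of Section~\ref{sec:alg}.

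\paragraph{The loss.}
Let $\chi:=1-r_\varrho\varrho''(r_\varrho)/\varrho'(r_\varrho)\in(0,1]$, where $r_\varrho$ may be taken rational. Replacing $\varrho$ by $\varrho(\lambda\,\cdot)$ amounts to multiplying all covariances by $\lambda^2$. It divides $r_\varrho$ by $\lambda$ and preserves $\chi$. So we may assume that $\theta:=r_\varrho$ satisfies $\theta^2<\chi$. For $T\in\R$ and $u\ge0$ define
\[
\Phi(T,u):=\varrho\Big(\sqrt{(T+1+\theta^2-2\sqrt u)_+}\Big).
\]
This function is nonnegative and of class $C^2$ near $(1,1)$, and
\begin{equation}\label{eq:beta}
\partial_u^2\Phi(1,1)=\frac{\varrho'(\theta)}{4\theta^3}\,(\theta^2-\chi)=:-2\beta<0 .
\end{equation}

\paragraph{Blocks.}
Number the half-edges $1,\dots,N$ so that edge $e$ consists of $2e-1$ and $2e$. For $x\in\R^{\cV}$ write $x_j$ for the value at the vertex of half-edge $j$. For each \emph{level} $\ell=0,\dots,h$, split $\{1,\dots,N\}$ into $L2^\ell$ consecutive \emph{groups} of length $r_\ell:=2^{h-\ell}$.

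Let $k=2^{r_0}$. The space $\R^d$ is an orthogonal sum of $k$-dimensional \emph{blocks}: two hubs $o_0,o_1$, one block for each group of level $\ell<h$, and one block of level $h$ for each vertex. There are at most $2N$ blocks. Let $b(\ell,j)$ be the level-$\ell$ block belonging to $j$, and let $o(\ell):=o_{\ell\bmod2}$. Assign the scales
\[
s_{o_0}=1,\qquad s_{o_1}=L^{-1/4},\qquad s_b=L^{-3/4}2^{-\ell}\quad\text{for $b$ of level $\ell$}.
\]
Then $T_0:=\sum_bs_b^2=1+O(L^{-1/2})$. Let $E_b\in\R^{d\times k}$ be the inclusion of block $b$, and put $U_b:=E_b/s_b$.

For $j\le r_0$ take the Jordan--Wigner matrices
\[
\Gamma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(r_0-j)},
\]
and extend them periodically in $j$. They are symmetric, and $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I$ within each group. Put $\Gamma_{\ell,j}=\Gamma_j$ for $\ell<h$ and $\Gamma_{h,j}=I$.

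\paragraph{Near inputs.}
Let $\eta:=L^{-6}$ and $\tau:=L^{-9}/N$. For $Y\in\R^{d\times k}$ write
\[
A[Y]:=\tfrac1k\big(YY^\top+\tau^2I\big).
\]
For each edge $e$ and sign $\sigma=\pm1$ we include the input $A[P_{e,\sigma}]$ with weight $\eta/N$, where
\[
P_{e,\sigma}:=E_{o_0}+\sigma\theta\,E_{b(0,2e)}\,\frac{\Gamma_{2e-1}-\Gamma_{2e}}{\sqrt2},\qquad P_{e,\sigma}^\top P_{e,\sigma}=(1+\theta^2)I .
\]
Set $u_0:=1+\theta^2L^{-3/2}$, $p_0:=(T_0,u_0)$ and
\[
\Lambda:=\eta\Big(\partial_T\Phi(p_0)\,I+\partial_u\Phi(p_0)\,\frac1N\sum_{e,\sigma}P_{e,\sigma}P_{e,\sigma}^\top\Big).
\]
This matrix has norm $O(\eta)$. It is \emph{block-scalar}, meaning block diagonal with a multiple of the identity in each block.

\paragraph{Far inputs.}
A \emph{test} $a$ consists of a matrix $Y_a\in\R^{d\times k}$, a target $c_a>0$ and a coefficient $\omega_a>0$. Put $V_{\ell,j,\sigma}:=U_{o(\ell)}+\sigma U_{b(\ell,j)}\Gamma_{\ell,j}$. There are two kinds of tests.
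\begin{itemize}
\item \emph{Links.} For $\ell<h$, $j\le N$ and $\sigma,\sigma'=\pm1$:
\[
Y_a=V_{\ell,j,\sigma}+\sigma'2^{-1/4}V_{\ell+1,j,-\sigma},\qquad c_a^2=2+\sqrt2,\qquad\omega_a=\frac{r_\ell}{N^2}=\frac{2^{-\ell}}{LN}.
\]
\item \emph{Pins.} For each block $b$: $Y_b=U_b$ and $c_b=1$, with $\omega_b$ chosen so that
\begin{equation}\label{eq:frame}
\sum_a\omega_aY_aY_a^\top=I+\Lambda .
\end{equation}
\end{itemize}
This choice is possible. Summing over the signs cancels all cross terms, so the links contribute a block-scalar matrix to \eqref{eq:frame}. Its value is $O(L^{-1}s_o^{-2})$ on a hub $o$ and $O(r_\ell^2N^{-2}s_b^{-2})$ on a block $b$ of level $\ell$. Both are $O(L^{-1/2})$, so $\omega_b\in[s_b^2/2,\,2s_b^2]$.

Every test satisfies $Y_a^\top Y_a=\nu_a^2I$, with $\nu_b=1/s_b$ for pins and $\nu_a=O(L^{3/4}2^\ell)$ for links. Define
\[
R:=\sum_a\omega_ac_a\nu_a,\qquad t_a:=\frac R{\nu_a},\qquad w_a:=\frac{\omega_ac_a\nu_a}R,\qquad D_a^2:=T_0+R^2-2t_ac_a .
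\]
For each test we include the input $A[t_aY_a]$ with weight $\alpha_a:=w_a/\psi(D_a)$. Finally, set
\[
\mu:=\frac{\sqrt2\,\theta L^{-3/4}}{\sqrt{r_0}},\qquad\gamma:=4\beta\eta\mu^2,\qquad M_0:=\sum_a\alpha_a\varrho(D_a)+\eta\,\Phi(p_0).
\]
This instance is analyzed in Appendix~\ref{app:reduction}.

\section{Conclusion and outlook}
Robust averages of Gaussians can be approximated globally, to any fixed accuracy, in polynomial time and with no assumption on the covariances. Under randomized ETH, an exponential dependence on $\min\{1/\eps,\sqrt\kappa\}$ is unavoidable, up to logarithmic factors in the exponent. It remains open whether the scheme can be derandomized at the same cost, and what the correct exponent is in polynomially bounded dimension.

\appendix
\section{Omitted proofs}
\subsection{Proofs of Lemmas~\ref{lem:gap} and~\ref{lem:geom}}
\begin{proof}[Proof of Lemma~\ref{lem:gap}]
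Identity \eqref{eq:gap} follows by summing the definition of $\cD$. By \eqref{eq:D}, $\cD(a,b)$ does not decrease as $a$ moves away from $b$, so $\cD(a,b)\ge\cD(\tilde a,b)$. For $s<s'$ in $[\delta/4,\delta]$, \eqref{eq:psi} gives
\[
0\le\psi(s)-\psi(s')\le\psi(s')\,\frac{s'-s}{s}\le\frac{16\psi(\delta)}\delta\,(s'-s).
\]
The function $|\psi(b)-\psi(s)|$ therefore rises from $0$ at $s=b$ to $|\psi(b)-\psi(\tilde a)|$ at $s=\tilde a$ with slope at most $16\psi(\delta)/\delta$. Its integral between these points is at least $\delta(\psi(b)-\psi(\tilde a))^2/(32\psi(\delta))$. Since $2s\ge\delta/2$ there, \eqref{eq:Dlower} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
(a) We may assume that all matrices are positive definite: add $sI$ to $\Sigma_0,\Sigma_1$ and $sc^{-2}I$ to $A$, and let $s\downarrow0$. Let $T$ be the transport matrix from $\Sigma_t$ to $A$. Since $\Sigma_t^{1/2}A\Sigma_t^{1/2}\succeq c^{-2}\Sigma_t^2$ and the square root is operator monotone, $T\succeq I/c$. Write $\Sigma_t=XX^\top$. For $i=0,1$ choose a factor $X_i$ of $\Sigma_i$ with $W(\Sigma_i,A)=\|X_i-TX\|_F$. Expanding the squares gives
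\begin{align*}
W^2(\Sigma_i,A)-W^2(\Sigma_t,A)-\Tr\big((I-T)(\Sigma_i-\Sigma_t)\big)&=\Tr\big((X_i-X)^\top T(X_i-X)\big)\\
&\ge c^{-1}W^2(\Sigma_i,\Sigma_t).
\end{align*}
Average the two inequalities with weights $1-t$ and $t$, so that the linear terms cancel. The claim follows from $(1-t)a^2+tb^2\ge t(1-t)(a+b)^2$ and the triangle inequality.

(b) Write $\Sigma=XX^\top$ and choose factors $Y_i$ of $A_i$ with $W(\Sigma,A_i)=\|X-Y_i\|_F$. For $\bar Y=\sum_iw_iY_i$,
\[
\sum_iw_iW^2(\bar Y\bar Y^\top,A_i)\le\sum_iw_i\|\bar Y-Y_i\|_F^2=\sum_iw_iW^2(\Sigma,A_i)-\|X-\bar Y\|_F^2 .
\]
Minimality forces $X=\bar Y$. By Jensen's inequality, $\|X^\top v\|^2\le\sum_iw_i\|Y_i^\top v\|^2$ for every $v$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}
\emph{Consequences of a good guess.} The triangle inequality gives $d_i\le\delta_i\le2d_j+d_i+d_j\le4d_i$. By \eqref{eq:psi},
\begin{equation}\label{eq:good}
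u_i\le\alpha_i\psi(d_i)\le4u_i,\qquad Z\le16\sum_i\alpha_i\psi(d_i)d_i^2\le16M_* .
\end{equation}
Since $\Sigma_*$ minimizes $B$, Lemma~\ref{lem:geom}(b) and \eqref{eq:good} give $\Sigma_*\preceq4\bar A$. Hence $\Sigma_*\in\cK$. By convexity of $W^2$,
\begin{equation}\label{eq:bias}
H\,W^2(\Sigma_*,\bar A)\le\sum_iu_id_i^2\le Z .
\end{equation}
Every $\Sigma\in\cK$ satisfies $W(\Sigma,A_i)\le\delta_i$ and, if $\kappa<\infty$, also $\Sigma\preceq9\bar A\preceq9\kappa A_i$.

\emph{The ideal sample.} Write $\lambda=\lambda_t$ and $m=m_t$. For a pair $z=(i,b)$ put $f_z(\Sigma):=4Zb\,W^2(\Sigma,A_i)/\delta_i^2$. For a sample $S=(z_1,\dots,z_m)$ let $J_S$ be the function \eqref{eq:sub}, and let $\Sigma_S$ minimize it on $\cK$. Apply Lemma~\ref{lem:geom}(a) to the first two terms of $J_S$ and convexity to the third, along the segment from $\Sigma_S$ to $\Sigma$. Letting the segment parameter tend to zero gives
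\begin{equation}\label{eq:growth}
J_S(\Sigma)\ge J_S(\Sigma_S)+\mathfrak m\,W^2(\Sigma,\Sigma_S)\quad\text{on }\cK,\qquad\mathfrak m:=\frac H6\big(\lambda+\kappa^{-1/2}\big).
\end{equation}
In particular, $\Sigma_S$ is unique.

Let $P$ be the law of one pair in the algorithm. Let $Q$ be the same law with $\pi_i(d_i)$ in place of $\pi_i(\tilde d_i)$, and suppose for now that $S\sim Q^{\otimes m}$. By the definition of $\pi_i$, for fixed $\Sigma$,
\[
J(\Sigma):=\E J_S(\Sigma)=B(\Sigma)+\lambda H\,W^2(\Sigma,\bar A).
\]
On $\cK$, the function $f_z$ is Lipschitz with respect to $W$ with constant $G_z:=8Z/\delta_i$, and $\E G_z^2=64ZH$. Let $S'$ be $S$ with $z_1$ replaced by an independent copy $z'$. Adding \eqref{eq:growth} for $S$ at $\Sigma_{S'}$ and for $S'$ at $\Sigma_S$ gives
\[
W(\Sigma_S,\Sigma_{S'})\le\frac{G_{z_1}+G_{z'}}{2\mathfrak m\,m}.
\]
The pairs are exchangeable and $z_1$ is independent of $S'$, so
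\[
\E\big[J(\Sigma_S)-J_S(\Sigma_S)\big]=\E\big[f_{z_1}(\Sigma_{S'})-f_{z_1}(\Sigma_S)\big]\le\frac{64ZH}{\mathfrak m\,m}\le\lambda Z .
\]
Also $\E J_S(\Sigma_S)\le J(\Sigma_*)\le B(\Sigma_*)+\lambda Z$ by \eqref{eq:bias}. Since $B\le J$, we obtain $\E\,e(\Sigma_S)\le2\lambda$. By Markov's inequality, the event $F:=\{S:e(\Sigma_S)\le4\lambda\}$ satisfies $Q^{\otimes m}(F)\ge1/2$.

\emph{The actual sample.} Bernoulli laws with means $\pi,\tilde\pi\in[1/8,7/8]$ have relative entropy at most $(\pi-\tilde\pi)^2/(\tilde\pi(1-\tilde\pi))\le16(\pi-\tilde\pi)^2$. Hence Lemma~\ref{lem:gap} gives
\[
\KL(Q\|P)\le\sum_i\frac{u_i\delta_i^2}Z\,\frac{(\psi(\tilde d_i)-\psi(d_i))^2}{\psi(\delta_i)^2}\le\frac{64}Z\sum_i\alpha_i\,\cD\big(W(\Sigma_t,A_i),d_i\big)\le64\,e(\Sigma_t)\le512\lambda .
\]
The data processing inequality, applied to the indicator of $F$, gives
\[
m\KL(Q\|P)\ge Q^{\otimes m}(F)\log\frac1{P^{\otimes m}(F)}-\log2 .
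\]
Thus $P^{\otimes m}(F)\ge\frac14e^{-1024m\lambda}$. Finally, $m\lambda\le1+384/(\lambda+\kappa^{-1/2})=O(\min\{2^t,\sqrt\kappa\})$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\emph{Finding a good guess.} Let $j$ minimize $d_j$, so that $\varrho(d_j)\le M_*\le M(A_j)$. By \eqref{eq:psi}, $\varrho(r)/r^2$ is nonincreasing, so $\sqrt\varrho$ is subadditive. The triangle inequality and Minkowski's inequality give
\[
\sqrt{M(A_j)}\le\sqrt{M_*}+\sqrt{\varrho(d_j)} .
\]
If $\varrho(d_j)\le\eps^2M(A_j)/16$, then $M(A_j)\le(1-\eps/4)^{-2}M_*\le(1+\eps)M_*$, and $A_j$ is an acceptable answer. Otherwise let $\bar r_j:=\varrho^{-1}(M(A_j))$. Convexity of $\varrho$ gives $\eps^2\bar r_j/16<d_j\le\bar r_j$. Then one of the radii $2\bar r_j(3/4)^q$ with $0\le q\le O(\log(2/\eps))$ forms a good guess with $j$. We try all indices with all these radii, and return the best matrix among the outputs and the inputs.

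\emph{Success probability.} For a good guess, $e(A_j)\le B(A_j)/Z\le4$ by \eqref{eq:good}. By Proposition~\ref{prop:step}, a run ends with $e(\Sigma_{t_*})\le4\cdot2^{-t_*}\le\eps/16$ with probability at least
\[
\exp\Big(-C\sum_{t<t_*}\min\{2^t,\sqrt\kappa\}\Big).
\]
In that case \eqref{eq:gap} and \eqref{eq:good} give $M(\Sigma_{t_*})-M_*\le Z\eps/16\le\eps M_*$.

If $\eps\sqrt\kappa\ge1$, the sum in the exponent is at most $128/\eps$. Otherwise it is at most $\sqrt\kappa\,(3+\log_2(128/(\eps\sqrt\kappa)))$. In both cases it is $O(\cE(\eps,\kappa))$, so $e^{O(\cE)}$ runs per guess suffice. Since $\cE\ge\log(1+1/\eps)$, all factors polynomial in $1/\eps$ are absorbed into $e^{O(\cE)}$.

\emph{Finite precision.} Below, $\poly$ denotes a polynomial in $\size$ and $\log(1/\eps)$. If all inputs coincide there is nothing to compute. Otherwise $M_*\ge2^{-\poly}$. Add $sI$ to every input, with $s=2^{-\poly}$. This moves each input by at most $\sqrt{ds}$ and preserves the bound $\kappa$. For small enough $s$ it therefore suffices to solve the new instance to accuracy $\eps/2$.

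Write \eqref{eq:sub} as a semidefinite program, with one matrix $C$ from \eqref{eq:W} for each distance. Its feasible set lies in a ball of radius $2^{\poly}$. For a good guess it also contains a ball of radius $2^{-\poly}$. Indeed, $\Sigma_*\preceq4\bar A$, $\bar A\succeq sI$ and $r-d_j\ge2^{-\poly}$. So all constraints hold with margin $2^{-\poly}$ at the point consisting of $\Sigma_*+s'I$ and the optimal matrices $C$ for $\Sigma_*$ multiplied by $1-s'$, for a suitable $s'=2^{-\poly}$.

The ellipsoid method thus solves the program to accuracy $2^{-\poly}$ in polynomial time \cite{gls}, with its coefficients computed to polynomially many bits. By \eqref{eq:growth} the result is within $2^{-\poly}$ of $\Sigma_S$. On the event $F$ its error is therefore at most twice the bound in Proposition~\ref{prop:step}. This, and the rounding of the sampling probabilities, changes only the constant in the relative entropy estimate for the next step. One additional step restores the final accuracy. Runs with other guesses are stopped at the same time limit. \qed

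\subsection{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}
For $\Sigma\succeq0$ define
\[
T:=\Tr\Sigma,\qquad g_a:=\sqrt{\Tr(Y_a^\top\Sigma Y_a)},\qquad\Pi:=\sum_a\omega_a(g_a-c_a)^2,\qquad\zeta:=2\tau\sum_bs_bg_b .
\]
Here $a$ runs over all tests and $b$ over the pins, so $T=\sum_bs_b^2g_b^2$. The \emph{level-$\ell$ coordinates} of $\Sigma$ are
\[
x^\ell_j:=\sqrt{r_\ell}\,\Tr\big(\Gamma_{\ell,j}U_{b(\ell,j)}^\top\Sigma\,U_{o(\ell)}\big),\qquad j=1,\dots,N.
\]
Expanding the definitions gives
\begin{align}
\Tr(V_{\ell,j,\sigma}^\top\Sigma V_{\ell,j,\sigma})&=g_{o(\ell)}^2+g_{b(\ell,j)}^2+2\sigma x_j^\ell/\sqrt{r_\ell},\label{eq:V}\\
u_{e,\sigma}:=\Tr(P_{e,\sigma}^\top\Sigma P_{e,\sigma})&=g_{o_0}^2+\theta^2L^{-3/2}g_{b(0,2e)}^2+\sigma\mu\,(x^0_{2e-1}-x^0_{2e}).\label{eq:u}
\end{align}

\begin{lemma}\label{lem:distance}
If $Y\in\R^{d\times k}$ and $Y^\top Y=\nu^2I$, then
\[
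W^2(\Sigma,A[Y])\ge T-\zeta+\nu^2-2\sqrt{\Tr(Y^\top\Sigma Y)} .
\]
If $Y^\top\Sigma Y$ is a multiple of the identity, then also
\[
W^2(\Sigma,A[Y])\le T+2N\tau^2+\nu^2-2\sqrt{\Tr(Y^\top\Sigma Y)} .
\]
\end{lemma}
\begin{proof}
Use \eqref{eq:W} with $\Sigma=XX^\top$ and the factor $(Y,\tau I)/\sqrt k$ of $A[Y]$. We have $\nu^2\le\Tr A[Y]\le\nu^2+2N\tau^2$ and
\[
\|Y^\top X\|_*\le\|(Y,\tau I)^\top X\|_*\le\|Y^\top X\|_*+\tau\sum_b\|E_b^\top X\|_* .
\]
A matrix with $k$ rows satisfies $\|\cdot\|_*\le\sqrt k\,\|\cdot\|_F$, with equality if its $k$ singular values coincide.
\end{proof}

\paragraph{Step 1: covariances that encode cuts.}
Let $x\in\{\pm1\}^{\cV}$. Put $C_b=I$ for a hub, $C_b=x_vI$ for the block of a vertex $v$, and $C_b=r_\ell^{-1/2}\sum_{j\in J}x_j\Gamma_j$ for the block of a group $J$ of level $\ell<h$. All $C_b$ are symmetric and orthogonal, and
\[
\Gamma_{\ell,j}C_{b(\ell,j)}+C_{b(\ell,j)}\Gamma_{\ell,j}=2x_jr_\ell^{-1/2}I .
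\]
Let $X\in\R^{d\times2k}$ have block row $s_b(C_b,0)$ if $b$ is $o_0$ or has even level, and $s_b(0,C_b)$ otherwise. Put $\Sigma^x:=XX^\top/k$, so that $\Tr\Sigma^x=T_0$. Consecutive levels use different columns of $X$. Hence, for a link,
\[
kY_a^\top\Sigma^xY_a=\Big(2+\frac{2\sigma x_j}{\sqrt{r_\ell}}\Big)I+\frac1{\sqrt2}\Big(2-\frac{2\sigma x_j}{\sqrt{r_\ell/2}}\Big)I=c_a^2I .
\]
The identity $kY_a^\top\Sigma^xY_a=c_a^2I$ also holds for pins. In the same way,
\[
kP_{e,\sigma}^\top\Sigma^xP_{e,\sigma}=\big(u_0+\sigma\mu(x_{2e-1}-x_{2e})\big)I .
\]

We can now check the sizes of the parameters. The pins of level $0$ give $R\ge L^{1/4}/2$, and summing over all tests gives $R=O(hL^{1/4})=O(L^2)$. From $c_a^2=\Tr(Y_a^\top\Sigma^xY_a)\le\nu_a^2T_0$ and the definitions we get
\begin{equation}\label{eq:param}
\sum_aw_a=1,\qquad w_at_a=\omega_ac_a,\qquad w_at_a^2\le\omega_aR\sqrt{T_0},\qquad|D_a-R|\le\sqrt{T_0}.
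\end{equation}
By \eqref{eq:psi}, $M_0\le2\sum_aw_aD_a^2+O(\eta)=O(L^4)$. All eigenvalues of the inputs lie in $[\tau^2/k,(R^2+\tau^2)/k]$, an interval of ratio $O(L^{22}N^2)$. Since $r_0=N/L$, we have $\mu^2=2\theta^2L^{-1/2}/N$, so $\gamma=\Theta(L^{-13/2}/N)$.

Next we evaluate $M$ at $\Sigma^x$. By Lemma~\ref{lem:distance} and \eqref{eq:D}, the far inputs contribute at most $\sum_a\alpha_a\varrho(D_a)+2N\tau^2$. The near inputs contribute at most
\[
\frac\eta N\sum_{e,\sigma}\Phi\big(T_0,\,u_0+\sigma\mu(x_{2e-1}-x_{2e})\big)+O(N\tau^2)=\eta\Phi(p_0)-\gamma\big(\cut(x)+o(1)\big).
\]
Here we used Taylor's formula, \eqref{eq:beta}, $p_0\to(1,1)$ and $N\tau^2=o(\gamma)$. Therefore
\begin{equation}\label{eq:complete}
M_*\le M_0-\gamma\big(\mc(\mathcal G)+o(1)\big).
\end{equation}
It remains to prove the reverse inequality. From now on $\Sigma$ is a minimizer of $M$, and $W_a:=W(\Sigma,A[t_aY_a])$.

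\paragraph{Step 2: a bound on the trace.}
Convexity of $\varrho$ gives
\begin{equation}\label{eq:tangent}
\alpha_a\big(\varrho(W_a)-\varrho(D_a)\big)\ge2w_aD_a(W_a-D_a).
\end{equation}
The near inputs contribute a nonnegative amount, so \eqref{eq:complete} implies $\sum_aw_aD_aW_a\le\sum_aw_aD_a^2+1$.

Let $S:=\sqrt{T+R^2}$ and $v_a:=\zeta+2t_ag_a\ge0$. Lemma~\ref{lem:distance} gives $W_a^2\ge S^2-v_a$, and hence $W_a\ge S-v_a/S$. By \eqref{eq:frame}, $\sum_a\omega_ag_a^2\le2T$ and $\sum_a\omega_ac_a^2\le2T_0$. Also $\zeta\le2\tau\sqrt{2NT}$. The Cauchy--Schwarz inequality now gives
\[
\sum_aw_av_a=\zeta+2\sum_a\omega_ac_ag_a=O(\sqrt T)=O(S).
\]
So $S\sum_aw_aD_a\le\sum_aw_aD_a^2+O(R)$. By \eqref{eq:param} this means $S\le R+O(1)$. Consequently $T=O(R)$ and $\Pi=O(R)$.

The pins give $\sum_bs_b^2(g_b-1)^2\le2\Pi$ and $\sum_bs_b\le2R$. Two more applications of Cauchy--Schwarz give
\begin{equation}\label{eq:small}
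\Big(\sum_bs_b^2\,|g_b^2-1|\Big)^2=O(R\,\Pi),\qquad\zeta\le4\tau R+4\tau\sqrt{N\Pi}\le6\tau R+2L^{-9}\Pi .
\end{equation}
In particular, $(T-T_0)^2=O(R\Pi)$, $\zeta\le o(\gamma)+o(1)\Pi$ and $\zeta\le1$.

\paragraph{Step 3: the far inputs impose the penalty $\Pi$.}
Put $y_a:=T-T_0-\zeta-2t_a(g_a-c_a)$, so that $W_a^2\ge D_a^2+y_a$ by Lemma~\ref{lem:distance}. For $D>0$ and every real $y$,
\[
2D\Big(\sqrt{(D^2+y)_+}-D\Big)\ge y-\frac{y^2}{D^2} .
\]
Define
\[
\mathcal L:=\eta\Big(\partial_T\Phi(p_0)(T-T_0)+\partial_u\Phi(p_0)\,\frac1N\sum_{e,\sigma}(u_{e,\sigma}-u_0)\Big).
\]
Then $\mathcal L=\Tr(\Lambda(\Sigma-\Sigma^x))$ for every sign vector $x$. So \eqref{eq:frame} gives $\sum_a\omega_a(g_a^2-c_a^2)=T-T_0+\mathcal L$. Together with \eqref{eq:param} and \eqref{eq:small}, this yields
\[
\sum_aw_ay_a=\Pi-\zeta-\mathcal L,\qquad\sum_a\frac{w_ay_a^2}{D_a^2}=O\Big(\frac\Pi R+\zeta\Big).
\]
Since $R\to\infty$, we conclude from \eqref{eq:tangent} that
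\begin{equation}\label{eq:far}
\sum_a\alpha_a\varrho(W_a)\ge\sum_a\alpha_a\varrho(D_a)+(1-o(1))\,\Pi-\mathcal L-o(\gamma).
\end{equation}

\paragraph{Step 4: rounding to the cube.}
We claim that there is $x\in[-1,1]^{\cV}$ with
\begin{equation}\label{eq:round}
\sum_{j=1}^N(x_j^0-x_j)^2=O(L^4N^2\,\Pi).
\end{equation}
On $\R^N$ define truncated metrics and products of balls by
\[
\sd_\ell(y,z)^2:=\sum_J\min\{\|y_J-z_J\|^2,\,r_\ell\},\qquad K_\ell:=\{y:\ \|y_J\|^2\le r_\ell\text{ for all }J\},
\]
where $J$ runs over the groups of level $\ell$. Then $\sd_{\ell+1}\le\sd_\ell$ and $K_h=[-1,1]^N$. We write $\dist$ for the Euclidean distance.

\emph{Links.} Fix $\ell<h$ and $j$, and let $\xi$ be the largest value of $|g_a-c_a|$ among the four corresponding links. By \eqref{eq:V},
\[
\sum_{\sigma,\sigma'}\sigma\,(g_a^2-c_a^2)=\frac{8\,(x_j^\ell-x_j^{\ell+1})}{\sqrt{r_\ell}} .
\]
If $\xi\le1$, then $|g_a^2-c_a^2|\le5\xi$. So in all cases $\min\{(x_j^\ell-x_j^{\ell+1})^2,r_\ell\}\le9r_\ell\xi^2$. Since $\omega_a=r_\ell/N^2$, this gives $\sd_\ell(x^\ell,x^{\ell+1})\le3N\sqrt\Pi$. By monotonicity of the metrics,
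\begin{equation}\label{eq:chain}
\sd_\ell(x^0,x^\ell)\le3hN\sqrt\Pi\qquad(0\le\ell\le h).
\end{equation}

\emph{Pins.} Let $J$ be a group of level $\ell$, with block $b$ and hub $o=o(\ell)$. For a unit vector $y\in\R^J$ the matrix $\sum_jy_j\Gamma_{\ell,j}$ is orthogonal. Since $\Sigma\succeq0$, the Cauchy--Schwarz inequality gives $\|x_J^\ell\|\le\sqrt{r_\ell}\,g_bg_o$. With $\xi_b:=|g_b-1|$ we have
\begin{equation}\label{eq:ball}
(g_bg_o-1)_+\le g_o\xi_b+\xi_o,\qquad\min\{(g_bg_o-1)_+,1\}\le2\xi_b+2\xi_o .
\end{equation}
Moreover, $\omega_b\ge r_\ell/(2N^2)$ and $\omega_o\ge1/(2N)$, and each block belongs to at most $\Delta$ groups. Hence $\sum_Jr_\ell(\xi_b^2+\xi_o^2)=O(N^2\Pi)$.

The second inequality in \eqref{eq:ball} now gives $\sd_\ell(x^\ell,K_\ell)=O(N\sqrt\Pi)$. We apply the first at level $0$, where $g_{o_0}\le\sqrt T=O(L)$. Together with \eqref{eq:chain}, we obtain
\begin{equation}\label{eq:levels}
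\dist(x^0,K_0)=O(LN\sqrt\Pi),\qquad\sd_\ell(x^0,K_\ell)=O(hN\sqrt\Pi).
\end{equation}

\emph{Removing the truncation.} Let $z^\ell$ be the Euclidean projection of $x^0$ onto $K_\ell$. It is obtained by shrinking each group of level $\ell$. So for a group $J$ of level $\ell+1$ we have $\|z_J^\ell\|\le\min\{\|x^0_J\|,\sqrt{2r_{\ell+1}}\}$, and therefore
\[
\big(\|z_J^\ell\|-\sqrt{r_{\ell+1}}\big)_+\le\min\big\{(\|x_J^0\|-\sqrt{r_{\ell+1}})_+,\ \sqrt{r_{\ell+1}}\big\}.
\]
Thus $\dist(z^\ell,K_{\ell+1})\le\sd_{\ell+1}(x^0,K_{\ell+1})$, which implies
\[
\dist(x^0,K_{\ell+1})\le\dist(x^0,K_\ell)+\sd_{\ell+1}(x^0,K_{\ell+1}).
\]
Summing over $\ell$ and using \eqref{eq:levels} and $h\le L$ gives $\|x^0-z^h\|=O(L^2N\sqrt\Pi)$.

The coordinate $x_j^h$ depends only on the vertex of $j$. Clipping it to $[-1,1]$ therefore defines a vector $x\in[-1,1]^{\cV}$. We have $|z_j^h-x_j|\le\min\{|x^0_j-x^h_j|,2\}$, so $\|z^h-x\|\le2\sd_h(x^0,x^h)$. With \eqref{eq:chain}, this proves \eqref{eq:round}.

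\paragraph{Step 5: the near inputs measure the cut.}
Let $\Psi(p):=\Phi(p)-\Phi(p_0)-\nabla\Phi(p_0)\cdot(p-p_0)$. With $x$ from Step 4, put
\[
p_{e,\sigma}:=(T-\zeta,\ u_{e,\sigma}),\qquad q_{e,\sigma}:=\big(T_0,\ u_0+\sigma\mu(x_{2e-1}-x_{2e})\big).
\]
By \eqref{eq:u}, \eqref{eq:small}, \eqref{eq:round} and $\mu^2=O(1/N)$,
\[
\frac1N\sum_{e,\sigma}\|p_{e,\sigma}-q_{e,\sigma}\|^2=O(L^4\Pi+\zeta).
\]
For each such pair $p,q$,
\[
\Psi(p)\ge\Psi(q)-O\big(\mu\|p-q\|+\|p-q\|^2\big)\ge\Psi(q)-O\big(\mu^2/L+L\|p-q\|^2\big).
\]
If $\|p-q\|$ is below a small constant, the first inequality is Taylor's formula with $\nabla\Psi(q)=O(\mu)$. Otherwise it follows from $\Phi\ge0$, which gives $\Psi(p)\ge-O(1+\|p-q\|)$.

As in Step 1, $\frac\eta N\sum_{e,\sigma}\Psi(q_{e,\sigma})=-\gamma(\cut(x)+o(1))$. By Lemma~\ref{lem:distance} and $\eta=L^{-6}$, the near inputs therefore contribute at least
\[
\frac\eta N\sum_{e,\sigma}\Phi(p_{e,\sigma})\ge\eta\Phi(p_0)+\mathcal L-\gamma\big(\cut(x)+o(1)\big)-O\big(\Pi/L+\zeta\big).
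\]
Add this to \eqref{eq:far}. The term $\mathcal L$ cancels, and $\zeta$ is absorbed by \eqref{eq:small}. We obtain
\[
M_*\ge M_0+(1-o(1))\,\Pi-\gamma\big(\cut(x)+o(1)\big)\ge M_0-\gamma\big(\mc(\mathcal G)+o(1)\big).
\]
Together with \eqref{eq:complete}, this proves the proposition. \qed

\end{document}
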